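\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks
\title{The Sharp Constant for Gap-free Private PCA at High Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that gap-free $(\eps,\delta)$-differentially private PCA for Gaussian data needs $(1-o(1))\sqrt{\pi e/2}\cdot\frac{1-\alpha}{\alpha}\cdot\frac{d}{\eps}$ samples to capture a $1-\alpha$ fraction of the top eigenvalue, when $d\to\infty$, $\eps\to0$, $\delta=o(\eps/d)$ and $\alpha$ is bounded away from $1$. The constant is optimal: for fixed $\alpha$, $\eps\le d^{-4}$ and $\delta\ge\eps e^{-d^{1/4}}$, an inefficient algorithm attains it with success probability $2/5$. When both sets of conditions hold, the optimal constant for spiked covariance matrices is $\pi/2$, so the gap-free problem is strictly harder.
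\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is one of the basic tasks for which we would like to know the cost of differential privacy. For the top component of Gaussian data, this cost is now known up to logarithmic factors, with no assumption on the eigenvalue gap. We ask how much room for improvement is left, and we answer down to the leading constant in a high-privacy regime. The answer shows an effect that the rates hide. Covariance matrices with no gap are strictly harder than the spiked matrices behind the earlier lower bounds.

We use the setting of Ene and Nguyen \cite{EN}. An algorithm receives $y_1,\dots,y_n\in\R^d$ and a public number $\Lambda$. It must be $(\eps,\delta)$-differentially private (DP) on all inputs, with respect to replacing one datapoint. For utility, the $y_i$ are i.i.d.\ $N(0,\Sigma)$ and $\lambda_1\le\Lambda\le2\lambda_1$, where $\lambda_1=\|\Sigma\|$. The algorithm \emph{succeeds} if it returns a unit vector $x$ with
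\[
x^\top\Sigma x\ge(1-\alpha)\lambda_1 .
\]
For small $\alpha$, Ene and Nguyen give an efficient algorithm that succeeds with constant probability using $\widetilde O(d/\alpha^2+d/(\eps\alpha))$ samples. The second term dominates when $\eps=o(\alpha)$. We show that its sharp form is
\[
n^*:=\sqrt{\frac{\pi e}{2}}\cdot\frac{1-\alpha}{\alpha}\cdot\frac d\eps .
\]
Throughout, $d\to\infty$, and parameters may depend on $d$ unless they are called fixed.

\begin{thm}\label{thm:main}
Fix $\eta\in(0,1)$, and let $\alpha\in(0,1)$ be bounded away from $1$.
\begin{enumerate}
\item[(a)] Suppose $\eps\to0$, $\delta=o(\eps/d)$ and $n\le(1-\eta)n^*$. Then every $(\eps,\delta)$-DP algorithm has success probability $o(1)$ on some $\Sigma$.
\item[(b)] Suppose $\alpha$ is fixed, $\eps\le d^{-4}$, $\delta\ge\eps e^{-d^{1/4}}$ and $n\ge(1+\eta)n^*$. Then for large $d$, there is an $(\eps,\delta)$-DP algorithm with success probability at least $2/5$ on every $\Sigma$.
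\item[(c)] Suppose $\eps=o(\alpha)$ and $n\ge(2+\eta)n^*$. Then there is an $(\eps,0)$-DP algorithm with success probability $1-o(1)$ on every $\Sigma$.
\end{enumerate}
\end{thm}

Call $\Sigma$ \emph{spiked} if its $d-1$ smallest eigenvalues are equal.

\begin{thm}\label{thm:spiked}
Fix $\alpha\in(0,1)$. If $\Sigma$ is promised to be spiked, then parts (a) and (b) of Theorem~\ref{thm:main} hold with $n^*$ replaced by $\frac\pi2\cdot\frac{1-\alpha}{\alpha}\cdot\frac d\eps$.
\end{thm}

Where the hypotheses of (a) and (b) both hold, the gap-free problem therefore needs $\sqrt{2e/\pi}\approx1.315$ times as many samples as the spiked problem, for every fixed $\alpha$. No lower bound that uses only spiked matrices can reach $n^*$. For the remaining $\eps=o(\alpha)$, for $\delta=0$, and for success probability close to one, (a) and (c) leave a factor of two, which we do not close. Our algorithms serve to show that the lower bounds are tight, and we make no claim about their running time.

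\textbf{Related work.} The rate $\widetilde O(d/\alpha^2+d/(\eps\alpha))$ was obtained inefficiently by Liu, Kong and Oh \cite{LKO}, and efficiently in \cite{EN} and by Gu et al.\ \cite{GKTY}. Lower bounds for spiked matrices appear in \cite{LKJO,CXZ,LCXZ}. Feldman, Lyu and Talwar \cite[Corollary 7.6]{FLT} use spiked matrices to prove the gap-free bound $\Omega(d/(\eps\alpha))$ for small $\delta$. These results leave the constant undetermined. Yun and Dudeja \cite{YD} give exact asymptotics for one algorithm, the exponential mechanism \cite{MT}, on deterministic data with a gap.

Our lower bounds are fingerprinting arguments \cite{BUV,CWZ}. Inverse Wishart priors and Stein-type identities were used for private covariance estimation by Narayanan \cite{Nar} and by Portella and Harvey \cite{PH}. We tune the prior to the spectral edge and combine it with a signed version of the decoupling lemma of \cite{EN} that loses no constant. The algorithm for (b) draws on Lipschitz extension \cite{BCSZ}, propose-test-release \cite{DL}, and scores based on Hamming distance \cite{AD,HKMN}. The main work in (b) is to avoid the factor of two that normalization costs the exponential mechanism.

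\section{Preliminaries}

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. Put
\[
\varphi_1=\varphi(1)=\frac1{\sqrt{2\pi e}},\qquad b=\frac{1-\alpha}{\alpha},\qquad\text{so that}\qquad n^*=\frac{bd}{2\varphi_1\eps}.
\]
For independent standard normals $g_1,g_2$, we have $\E(g_1^2-1)_\pm=2\varphi_1$ and $\E(g_1g_2)_\pm=1/\pi$. These two numbers are the source of our two constants. We write $W_d(m,V)$ for the Wishart distribution and use the following known facts.

\begin{lem}[{\cite[Theorem 3.2.12]{Mui}}]\label{lem:wishart}
If $\Theta\sim W_d(m,V)$ with $m\ge d$, and $x\ne0$ is fixed, then $x^\top V^{-1}x/x^\top\Theta^{-1}x\sim\chi^2_{m-d+1}$.
\end{lem}

\begin{lem}\label{lem:edge}
If $\Theta\sim W_d(\lceil d/\alpha^2\rceil,I)$ and $\alpha$ is bounded away from $1$, then $\lambda_{\min}(\Theta)=b^2d+o(bd)$ with probability $1-o(1)$.
\end{lem}
\begin{proof}
By \cite[Theorem II.13]{DS}, $\sqrt{\lambda_{\min}}\ge b\sqrt d-d^{1/4}$ with probability $1-o(1)$. For the upper bound, pass to a subsequence on which $\alpha$ converges. The limiting spectral distribution then extends to the claimed edge. It is the Marchenko--Pastur law if the limit of $\alpha$ is positive, and the semicircle law after centering and scaling if the limit is zero \cite[Chapters 2 and 3]{BS}.
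\end{proof}

\begin{lem}[\cite{DMR}]\label{lem:tv}
The total variation distance between $N(0,\Sigma)$ and $N(0,\Sigma')$ is between $1/100$ and $3/2$ times $\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}$.
\end{lem}

\begin{lem}[{\cite[Theorem 8.3.23]{Ver}}]\label{lem:vc}
For a class of sets of VC dimension $V$, the expected largest difference between empirical and true probabilities on $n$ i.i.d.\ samples is $O(\sqrt{V/n})$.
\end{lem}

\section{DP decoupling and the lower bounds}\label{sec:lower}

We first bound how far privacy can shift the mean of a centered statistic. Let $\bar\eps=e^\eps(e^\eps-1)$.

\begin{lem}\label{lem:decouple}
Let $x$ be the output of an $(\eps,\delta)$-DP algorithm on i.i.d.\ samples $y_1,\dots,y_n$, with $\eps\le1$. Suppose that $\E_y\,\xi_+(y,z)=\E_y\,\xi_-(y,z)=\mu>0$ for every $z$. Suppose also that $\xi_\pm(y,z)\le R_\pm(y)$, where $\E R_+\cdot\E R_-\le d$ and $\E R_-\le d$. Then for every $i$ and every function $w$ with values in $[0,1]$,
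\[
\E[w(x)\xi(y_i,x)]\le\bar\eps\mu\,\E w(x)+(2+1/\mu)\delta d .
\]
\end{lem}
\begin{proof}
Let $y=y_i$, and let $x'$ be the output when $y$ is replaced by an independent copy $y'$. Conditioned on all datapoints, $\E h(x)\le e^\eps\E h(x')+\delta\sup h$ for every $h\ge0$. Apply this to $h=w(\cdot)\xi_+(y,\cdot)\xi_-(y',\cdot)$ and average. On the left we can integrate out $y'$, and on the right we can integrate out $y$. Since $(y',x')$ is distributed as $(y,x)$,
\[
\mu\,\E[w(x)\xi_+(y,x)]\le e^\eps\mu\,\E[w(x)\xi_-(y,x)]+\delta d .
\]
Hence $\E[w\xi]\le(e^\eps-1)\E[w\xi_-]+\delta d/\mu$. The choice $h=w(\cdot)\xi_-(y,\cdot)$ gives $\E[w\xi_-]\le e^\eps\mu\E w+\delta d$. Combine the two bounds and use $e^\eps-1\le2$.
\end{proof}

Next we apply the lemma to a prior whose top eigenvalue sits at the edge of a continuous spectrum. For the lower bounds we may assume that the algorithm always returns a unit vector.

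\begin{prop}\label{prop:lower}
Assume the hypotheses of Theorem~\ref{thm:main}(a). Draw $\Sigma^{-1}\sim W_d(m,I)$ with $m=\lceil d/\alpha^2\rceil$, and let $\Lambda=3/(2b^2d)$. With probability $1-o(1)$, we have $\lambda_1\le\Lambda\le2\lambda_1$ and the algorithm fails.
\end{prop}
\begin{proof}
The claim about $\Lambda$ follows from Lemma~\ref{lem:edge}. Let $x$ be the output, and put
\[
u=\frac1{x^\top\Sigma x},\qquad z_i=\sqrt u\;y_i^\top x,\qquad k=m-d+1\ge(b^2+2b)d .
\]
Given the data and $x$, the law of $\Sigma^{-1}$ is $W_d(m+n,(I+\sum_iy_iy_i^\top)^{-1})$. By Lemma~\ref{lem:wishart}, under this conditioning,
\[
V:=u\Big(1+\sum_i(y_i^\top x)^2\Big)=u+\sum_iz_i^2\sim\chi^2_{k+n},
\]
and $u$ is a fixed multiple of $V$. Integration by parts gives $\E[(V-k-n)h(V)]=2\E[Vh'(V)]$ for bounded Lipschitz $h$. So for Lipschitz $w$ with values in $[0,1]$,
\[
\E[(k-u)w(u)+2uw'(u)]=\sum_i\E[w(u)(z_i^2-1)] .
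\]
Now condition on $\Sigma$ and apply Lemma~\ref{lem:decouple} with $\xi=z_i^2-1$, $\mu=2\varphi_1$, $R_+=\|\Sigma^{-1/2}y\|^2$ and $R_-=1$. The right side is at most $2\varphi_1n\bar\eps\,\E w+5n\delta d$. For large $d$ we have $2\varphi_1n\bar\eps\le(1-\eta/2)bd$. With $\Delta=\eta bd/4$ and $u_0=(b^2+b)d+\Delta$, it follows that
\[
\E[(u_0+\Delta-u)w(u)+2uw'(u)]\le5n\delta d .
\]
Take $w(u)=e^{-s(u-u_0)_+}$ with $s=\Delta/(4u_0)\le1/4$. For $u\le u_0$ the integrand is at least $\Delta$. For $u=u_0+v$ with $v>0$ it equals $e^{-sv}(\Delta/2-(1+2s)v)\ge-1/s$. Therefore
\[
\Prob[u\le u_0]\le\frac{4u_0}{\Delta^2}+\frac{5n\delta d}{\Delta}=O\Big(\frac1d+\frac{\delta d}{\eps}\Big)=o(1).
\]
Success means $u\le\lambda_{\min}(\Sigma^{-1})/(1-\alpha)$. By Lemma~\ref{lem:edge}, this bound is $(b^2+b)d+o(bd)\le u_0$ with probability $1-o(1)$.
\end{proof}

For spiked matrices we integrate by parts on the sphere.

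\begin{prop}\label{prop:lowerspiked}
Fix $\alpha$. Suppose $\eps\to0$, $\delta=o(\eps/d)$ and $n\le(1-\eta)\pi bd/(2\eps)$. Let $\Sigma=I+svv^\top$, where $s=2/b$ and $v$ is a uniform unit vector, and let $\Lambda=1+s$. Then every $(\eps,\delta)$-DP algorithm succeeds with probability $o(1)$.
\end{prop}
\begin{proof}
Let $\rho=v^\top x$. Success means $|\rho|\ge\rho_*:=\sqrt{(1-\alpha)/2}$. Given the data and $x$, the density of $v$ is proportional to $\exp(\frac{s}{2(1+s)}\sum_i(v^\top y_i)^2)$. For smooth $h$, the vector field $v\mapsto h(\rho)(x-\rho v)$ on the sphere has divergence $h'(\rho)(1-\rho^2)-(d-1)\rho h(\rho)$. Hence
\[
\E[(d-1)\rho h(\rho)-h'(\rho)(1-\rho^2)]=\frac{s}{\sqrt{1+s}}\sum_i\E\big[h(\rho)\sqrt{1-\rho^2}\,g_{i1}g_{i2}\big].
\]
Here $g_{i1}=v^\top y_i/\sqrt{1+s}$, and $g_{i2}$ is the component of $y_i$ along $x-\rho v$ (along any direction orthogonal to $v$ if $\rho^2=1$). Let $h$ be odd, with values in $[0,1]$ on $[0,1]$. Conditioned on $v$, apply Lemma~\ref{lem:decouple} with $\xi=\pm g_{i1}g_{i2}$, the sign being that of $\rho$. We may take $\mu=1/\pi$ and $R_\pm=|g_{i1}|\,\|(I-vv^\top)y_i\|$. For large $d$,
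\[
\frac{s}{\sqrt{1+s}}\cdot\frac{n\bar\eps}{\pi}\le\Big(1-\frac\eta2\Big)d\sqrt{\frac{1-\alpha}{1+\alpha}}=\Big(1-\frac\eta2\Big)\frac{d\rho_*}{\sqrt{1-\rho_*^2}},
\]
so we obtain
\[
\E\bigg[|h(\rho)|\bigg((d-1)|\rho|-\Big(1-\frac\eta2\Big)d\rho_*\sqrt{\frac{1-\rho^2}{1-\rho_*^2}}\bigg)\bigg]\le\sup|h'|+O(n\delta d).
\]
There is a constant $\rho_0\in(0,\rho_*)$ such that the inner parenthesis is $\Omega(d)$ whenever $|\rho|\ge\rho_0$. Choose $h=0$ on $[0,\rho_0]$ and $h=1$ on $[\rho_*,1]$. The success probability is then $O(1/d+n\delta)=o(1)$.
\end{proof}

\section{The envelope mechanism}\label{sec:alg}

We now describe the algorithm that matches both lower bounds. In Sections~\ref{sec:alg}--\ref{sec:privacy}, $\alpha$ and $\eta$ are fixed, $\eps\le d^{-4}$ and $\delta\ge\eps e^{-d^{1/4}}$. Let $\beta=\varphi_1$ in the general case and $\beta=1/\pi$ in the spiked case. Set
\[
\kappa=\frac{bd}2,\qquad n=\Big\lceil\frac{(1+\eta)\kappa}{\beta\eps}\Big\rceil,\qquad N=n\eps=\Theta(d),\qquad B=d^{0.3},\qquad\zeta=d^{-5/4}.
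\]
Fix a small constant $\nu>0$, and then a much smaller constant $\theta=1/J$ with $J$ an integer. The constants $C,c>0$ may depend on $\alpha,\eta,\nu$, but not on $\theta$. The notation $O_\theta$, $\Omega_\theta$ and $o$ may also depend on $\theta$. All bounds are for large $d$ and are uniform in the datasets and matrices involved.

Let $\mathcal N$ be a finite $1/n$-net, in Frobenius norm, of $\{\Sigma:\nu I\preceq\Sigma\preceq2I\}$. In the spiked case, let it be a net of the spiked matrices in this set, consisting of spiked matrices. Put
\[
\sigma=\tfrac12\theta^{1/\theta},\qquad f(s)=1+\sigma-(1+\sigma-s)^{1+\theta}.
\]
On $[\nu/2,1]$ the function $f$ is increasing and $s\le f(s)\le s+\theta$. To each $\Sigma\in\mathcal N$ we assign the probability density on $\R^d$
\[
p_\Sigma(x)\propto(x^\top Ax)^\kappa e^{-\|x\|^2/2},\qquad A=f(\bar\Sigma),\qquad\bar\Sigma=\Sigma/\lambda_1(\Sigma).
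\]

Let $\mathcal C$ be the class of Boolean combinations of at most ten sets $\{y:q(y)\ge0\}$, where each $q$ is a polynomial of degree at most two. Its VC dimension is $O(d^2)$. A dataset is \emph{typical for $\Sigma$} if it gives every set in $\mathcal C$ an empirical probability within $\zeta$ of its probability under $N(0,\Sigma)$. Let $\ell(D,\Sigma)$ be $\eps$ times the Hamming distance from $D$ to the datasets typical for $\Sigma$.

\medskip\noindent\textbf{Algorithm 1} (Envelope mechanism).
\begin{enumerate}
\item Replace each $y_i$ by $y_i/\sqrt\Lambda$ plus independent $N(0,\nu I)$ noise. Call the result $D$.
\item Let $E_D(x)=\max_{\Sigma\in\mathcal N}\,p_\Sigma(x)\big(e^{-\ell(D,\Sigma)}-e^{-B}\big)_+$ and $Z(D)=\int E_D$.
\item With probability $0.45\,Z(D)$, draw $x$ with density $E_D/Z(D)$ and return $x/\|x\|$. Otherwise return $\bot$.
\end{enumerate}

\textbf{Analysis outline.} The envelope $E_D$ is never normalized, so it spends the privacy budget only once. The difficulty is to show that $Z(D)\le1+o(1)$ for every $D$. Section~\ref{sec:densities} computes how $\log p_\Sigma(x)$ changes with $\Sigma$. Section~\ref{sec:tests} constructs bounded tests that detect this change and whose mean over $x$ is the same for every datapoint. Section~\ref{sec:privacy} uses them to show that each unit of increase in $\log p_\Sigma(x)$ costs more than one unit of $\ell$.

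\section{The output densities}\label{sec:densities}

Fix $\Sigma\in\mathcal N$ and work in its eigenbasis. Let $s_i$ be the eigenvalues of $\bar\Sigma$, and let $t_i=1+\sigma-s_i\in[\sigma,1]$. For $1\le j\le J$, let $P_j$ project onto the eigenvectors with $t_i^\theta\le j\theta$, and let $Q_j=I-P_j$. The top eigenvector lies in the range of every $P_j$. We call an event \emph{overwhelming} if it fails with probability $\exp(-\Omega_\theta(d^{0.4}))$.

Choose $z\in(0,1/f(1))$ so that $\Gamma=(I-zA)^{-1}$ satisfies $\tr(zA\Gamma)=2\kappa$, and let $G$ be the density of $N(0,\Gamma)$. On the range of $Q_1$ we have $t_i>2\sigma$ and $\Gamma_{ii}\le f(1)/(f(1)-f(s_i))$. Thus $\|Q_1\Gamma\|=O_\theta(1)$.

\begin{lem}\label{lem:dom}
We have $p_\Sigma\le Cd\,G$. Under $p_\Sigma$, there is an overwhelming event $\mathcal E_\Sigma$ on which:
\begin{enumerate}
\item[(i)] $\|x\|^2=(1+o(1))d/\alpha$ and $x^\top Ax=(1+o(1))2\kappa/z$;
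\item[(ii)] $|x^\top Tx-\tr(T\Gamma)|\le d^{0.8}$ for $T=Q_1\bar\Sigma f'(\bar\Sigma)$ and for each $T=Q_j\Sigma$;
\item[(iii)] $x^\top\bar\Sigma x\ge(1-\alpha-2\theta)\|x\|^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $U=z\,x^\top Ax$, so that $\E_GU=2\kappa$. The ratio $p_\Sigma/G$ is proportional to $(U/2\kappa)^\kappa e^{\kappa-U/2}$. This function is at most $1$, and it is at least $e^{-1/2}$ on $[2\kappa,2\kappa+1]$. So it suffices to show that $U$ lies in this interval with $G$-probability at least $c/d$.

The function $F(r)=\Prob_G[U\le2\kappa r^2]$ is log-concave by Pr\'ekopa's theorem. A centered Gaussian quadratic form has kurtosis at most $15$, so it takes each sign with constant probability. Thus $c\le F(1)\le1-c$. Markov's inequality gives $F(r)\ge1-r^{-2}$, so $\log F$ increases by a constant between $r=1$ and $r=C$. By concavity, $F(1+\frac1{5\kappa})-F(1)\ge c/d$, as required.

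Events that are overwhelming under $G$ are therefore overwhelming under $p_\Sigma$. By homogeneity, $\|x\|^2\sim\chi^2_{d+2\kappa}$ under $p_\Sigma$, and $d+2\kappa=d/\alpha$. Under $G$, we have $\|x\|^2-U=x^\top\Gamma^{-1}x\sim\chi^2_d$. These two facts give (i). Part (ii) is the Hanson--Wright inequality under $G$, since $\|T\Gamma\|=O_\theta(1)$. Part (iii) follows from (i), $z<1$ and $A\preceq\bar\Sigma+\theta I$.
\end{proof}

The next lemma shows the purpose of the exponent $1+\theta$. It removes the dependence of $p_\Sigma$ on perturbations within the top of the spectrum, and so it does the job of an eigenvalue gap. For symmetric $H$, define
\[
X_j(H,x)=\frac{x^\top Hx-x^\top P_jHP_jx}{x^\top\Sigma x}.
\]

\begin{lem}\label{lem:expand}
Let $\Sigma'=\Sigma+H\in\mathcal N$ with $h:=\|H\|_F\le d^{-1/2}$. Then $\log(p_{\Sigma'}(x)/p_\Sigma(x))\le Cdh$ for all $x\neq0$. For $x\in\mathcal E_\Sigma$,
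\[
\log\frac{p_{\Sigma'}(x)}{p_\Sigma(x)}\le\frac\kappa J\sum_{j=1}^JX_j(H,x)+C\theta dh .
\]
\end{lem}
\begin{proof}
We have $\bar\Sigma'=(1+a)(\bar\Sigma+H/\lambda_1)$ for some $|a|\le Ch$. The power series of $f$ has radius of convergence $1+\sigma>1$. Therefore, in operator norm,
\[
A'-A=\dot A/\lambda_1+a\,\bar\Sigma f'(\bar\Sigma)+O_\theta(h^2),\qquad\dot A_{ik}=f[s_i,s_k]H_{ik},
\]
where $f[\cdot,\cdot]$ is the divided difference. With $t=\max(t_i,t_k)$, it satisfies $t^\theta\le f[s_i,s_k]\le(1+\theta)t^\theta$. Put $L(x)=\log(x^\top A'x/x^\top Ax)$. Since $A\succeq\frac\nu2I$, we have $|L|\le Ch$ and
\[
L(x)=\frac{x^\top\dot Ax}{\lambda_1x^\top Ax}+a\chi(x)+O_\theta(h^2),\qquad\chi(x)=\frac{x^\top\bar\Sigma f'(\bar\Sigma)x}{x^\top Ax}.
\]
By Jensen's inequality, with expectations under $p_\Sigma$,
\[
\log(p_{\Sigma'}(x)/p_\Sigma(x))=\kappa L(x)-\log\E e^{\kappa L}\le\kappa(L(x)-\E L).
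\]
This proves the first claim. For the second claim we make three estimates.

First, $f'(\bar\Sigma)\preceq2\theta I$ on the range of $P_1$. By Lemma~\ref{lem:dom}, $\chi$ is within $C\theta$ of a constant on $\mathcal E_\Sigma$. Since $|\chi|\le C$ everywhere, $|\chi(x)-\E\chi|\le C\theta$ on $\mathcal E_\Sigma$.

Second, $p_\Sigma$ is invariant under sign changes of the coordinates, so
\[
\E\frac{x^\top\dot Ax}{x^\top Ax}=\sum_if'(s_i)H_{ii}\,\E\frac{x_i^2}{x^\top Ax}.
\]
The coordinates in the range of $P_1$ contribute at most $C\theta h$ in absolute value. For each other coordinate, $p_\Sigma\le CdG$ and $\Gamma_{ii}=O_\theta(1)$ give $\E[x_i^2/x^\top Ax]=O_\theta(d^{-1}\log d)$. As $\sum_i|H_{ii}|\le\sqrt d\,h$, these coordinates contribute $o(h)$.

Third, the $(i,k)$ entry of $\frac1J\sum_j(H-P_jHP_j)$ is $H_{ik}$ times the fraction of $j$ with $\max(t_i,t_k)^\theta>j\theta$. This fraction is within $2\theta$ of $f[s_i,s_k]$. Replacing $\dot A$ by this average therefore changes $x^\top\dot Ax$ by at most $2\theta h\|x\|^2$. Finally, $\lambda_1x^\top Ax$ is within a factor $1+C\theta$ of $x^\top\Sigma x$.
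\end{proof}

\section{Balanced tests}\label{sec:tests}

Call $\psi:\R^2\to[0,1]$ \emph{balanced} if $\bar\psi:=\E\psi(t,g_2)$ does not depend on $t$. Its \emph{moments} are
\[
M(\psi)=\big(\E[\psi(g_1,g_2)g_1g_2],\ \E[\psi(g_1,g_2)(g_2^2-1)]\big).
\]
A balanced function also satisfies $\E[\psi(g_1,g_2)(g_1^2-1)]=0$. The following inequality is the reason that no spectrum is harder than the one in Proposition~\ref{prop:lower}.

\begin{lem}\label{lem:disk}
The closure of $\{M(\psi):\psi\text{ balanced}\}$ contains the disk with center $(0,\varphi_1)$ and radius $\varphi_1$. It also contains $(\pm1/\pi,0)$.
\end{lem}
\begin{proof}
The last claim comes from the indicators of $\pm g_1g_2>0$, set to $1/2$ when $g_1=0$. The set of moments is convex. It is symmetric in both axes, by the maps $\psi\mapsto1-\psi$ and $g_1\mapsto-g_1$. Comparing support functions, it suffices to find for each $\tau\ge0$ a balanced $\psi$ with
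\begin{equation}\label{eq:support}
\langle M(\psi),(2\tau,1)\rangle\ge\varphi_1\big(1+\sqrt{1+4\tau^2}\big).
\end{equation}
Define $t=t(a)>0$ by $\bar\Phi(t-a)+\bar\Phi(t+a)=2\bar\Phi(1)$. Let $\psi$ be the indicator of $|g_2+\tau g_1|>t(\tau g_1)$, which is balanced. The left side of \eqref{eq:support} is $\E R(\tau g_1)$, where
\[
R(a)=\E\big[1_{|g_2+a|>t}\,(g_2^2-1+2ag_2)\big]=(t+a)\varphi(t-a)+(t-a)\varphi(t+a).
\]
The function $R$ is even and $R(0)=2\varphi_1$. Differentiation gives
\[
t'=\tanh(ta),\qquad R'=2\varphi(t-a)-2\varphi(t+a),\qquad R''=\frac{4t\varphi(t)e^{-a^2/2}}{\cosh(ta)}>0 .
\]
We claim that
\begin{equation}\label{eq:Rprime}
R'(a)\ge4\varphi_1\int_0^ae^{-2s^2}ds\qquad\text{for all }a\ge0 .
\end{equation}
Since $0\le t'\le ta$, we have $1\le t\le e^{u/2}$, where $u=a^2$. The function $t\varphi(t)$ decreases on $[1,\infty)$, and $\cosh(ta)\le e^{t^2u/2}$. Hence
\[
\log\frac{R''(a)}{4\varphi_1}\ge-\frac{(1+u)e^u-1}2\ge-2u\qquad\text{for }u\le0.81 .
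\]
The last inequality follows from convexity and $1.81e^{0.81}-1<3.1<4\cdot0.81$. This proves \eqref{eq:Rprime} for $a\le0.9$. Next, $1.35\le t(0.9)\le1.45$, because
\[
\bar\Phi(0.45)>0.326>2\bar\Phi(1)>0.301>\bar\Phi(0.55)+\bar\Phi(2.35).
\]
So for $a\ge0.9$ we have $R'(a)\ge R'(0.9)\ge2\varphi(0.55)-2\varphi(2.25)>0.62$. The right side of \eqref{eq:Rprime} is at most $e^{-1/2}<0.61$, and the claim follows.

Thus $R\ge R_0$, where $R_0$ is the even function with $R_0(0)=2\varphi_1$ and $R_0''(a)=4\varphi_1e^{-2a^2}$. By the heat equation, the derivative of $\E R_0(\tau g_1)$ with respect to $\tau^2$ is $\frac12\E R_0''(\tau g_1)=2\varphi_1/\sqrt{1+4\tau^2}$. Integrating gives \eqref{eq:support}.
\end{proof}

We need the tests to be regular. Given a balanced function, average it over the cells of a fine finite product partition of $\R^2$ into rectangles. Then apply the smoothing $\psi\mapsto\E\psi(r\,\cdot+\sqrt{1-r^2}\,g)$, with $g\sim N(0,I_2)$ and $r$ close to $1$. Both operations preserve balance, and they can be made to change $M$ arbitrarily little. By compactness, there is a finite family $\Psi$ of balanced functions, depending only on $\theta$, with these properties:
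\begin{itemize}
\item every point listed in Lemma~\ref{lem:disk} is within $\theta$ of $M(\psi)$ for some $\psi\in\Psi$;
\item every $\psi\in\Psi$ is $O_\theta(1)$-Lipschitz, and is a mixture of $[0,1]$-valued step functions with $O_\theta(1)$ rectangular cells each.
\end{itemize}

\section{Privacy}\label{sec:privacy}

Fix an arbitrary dataset $D$, and let $\Sigma\in\mathcal N$ minimize $\ell(D,\cdot)$. We assume $\ell(D,\Sigma)\le B$, since otherwise $E_D=0$. Call $\Sigma'=\Sigma+H\in\mathcal N$ a \emph{competitor} if $\ell:=\ell(D,\Sigma')\le B$. The total variation distance between two Gaussians is attained on a set in $\mathcal C$, so for a competitor it is at most $2\ell/N+2\zeta$. By Lemma~\ref{lem:tv}, $h=\|H\|_F$ satisfies
\begin{equation}\label{eq:h}
dh\le C\ell+o(1).
\end{equation}
In particular, Lemma~\ref{lem:expand} applies to every competitor.

\begin{lem}\label{lem:key}
For each $j$, with overwhelming probability over $x\sim p_\Sigma$, all competitors simultaneously satisfy
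\[
N\beta\,X_j(H,x)\le(1+C\theta)\ell+o(1).
\]
\end{lem}
\begin{proof}
Write $P=P_j$, $Q=Q_j$ and $q^2=\tr(Q\Gamma\Sigma)$. We restrict to $x\in\mathcal E_\Sigma$ with $Px\ne0$. If $q^2\le\theta^2d$, then $\|Qx\|\le C\theta\|x\|$. In that case $|X_j|\le C\theta h$, and \eqref{eq:h} finishes the proof. So assume $q^2>\theta^2d$.

\emph{The test.} Let $D_0$ be a nearest dataset to $D$ that is typical for $\Sigma$, at distance $k_0$. Let $Y$ list the $2k_0$ points of $D$ and $D_0$ in the positions where they differ. Let $u(y)$ be the unit vector in the direction of $\Gamma^{1/2}Qy$, or $0$ if $Qy=0$. Let $\Pi$ project onto the eigenvectors of $\frac1{2k_0}\sum_{y\in Y}u(y)u(y)^\top$ with eigenvalue above $d^{-0.4}$, with $\Pi=0$ if $k_0=0$. The rank of $\Pi$ is at most $d^{0.4}$. Put
\[
K=\{y:Qy\ne0,\ \|\Pi u(y)\|^2\le d^{-0.4}\},\qquad x_1=\frac{Px}{\sqrt{x^\top P\Sigma x}},\qquad x_2=\frac{Qx}{\sqrt{x^\top Q\Sigma x}} .
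\]
For $\psi\in\Psi$, define
\[
F(y)=\psi\Big(y^\top x_1,\frac{y^\top Qx}{\sqrt{y^\top Q\Gamma y}}\Big)-\bar\psi\quad\text{for }y\in K,\qquad F(y)=0\quad\text{otherwise}.
\]
The values of $F$ lie in an interval of length one, and $F$ does not depend on the competitor.

\emph{The test barely distinguishes $D$ from $D_0$.} Suppose $k_0>0$. Let $x\sim G$ and condition on $Px$. The second argument of $\psi$ is $\langle u(y),\omega\rangle$, where $\omega=\Gamma^{-1/2}Qx$ is standard Gaussian on the range of $Q$. Since $\psi$ is balanced, $F(y)$ has conditional mean zero for every $y$. Splitting a unit vector $w$ along $\Pi$ and $I-\Pi$ gives
\[
\frac1{2k_0}\sum_{y\in Y\cap K}\langle u(y),w\rangle^2\le4d^{-0.4}.
\]
Hence $\frac1{k_0}(\sum_DF-\sum_{D_0}F)$ is an $O_\theta(d^{-0.2})$-Lipschitz function of $\omega$ with mean zero. By Gaussian concentration and $p_\Sigma\le CdG$, it is overwhelming under $p_\Sigma$ that
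\begin{equation}\label{eq:blind}
\sum_{y\in D}F(y)-\sum_{y\in D_0}F(y)\le\theta k_0\qquad\text{for all }\psi\in\Psi .
\end{equation}
This also holds trivially when $k_0=0$. From now on, fix an $x$ that satisfies \eqref{eq:blind}.

Let $D_1$ be typical for a competitor $\Sigma'$, at distance $k_1=\ell/\eps\ge k_0$ from $D$. Then $\sum_{D_1}F-\sum_DF\le k_1$. The function $F$ is a mixture of linear combinations of $O_\theta(1)$ indicators of sets in $\mathcal C$, with coefficients in $[-1,1]$. So typical datasets give its mean up to an error $O_\theta(\zeta)$. Write $\E_\Sigma$ for the expectation over $y\sim N(0,\Sigma)$. Since $N\zeta\to0$,
\begin{equation}\label{eq:cost}
N(\E_{\Sigma'}F-\E_\Sigma F)\le\eps(k_1+\theta k_0)+o(1)\le(1+\theta)\ell+o(1).
\end{equation}

\emph{The test distinguishes $\Sigma'$ from $\Sigma$.} Let $\widetilde H=\Sigma^{-1/2}H\Sigma^{-1/2}$ and $S(y)=\frac12\langle\Sigma^{-1}H\Sigma^{-1},yy^\top-\Sigma\rangle$. Let $r$ be the likelihood ratio of $N(0,\Sigma')$ to $N(0,\Sigma)$. Direct computation gives
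\[
\E_\Sigma r^2=\det(I-\widetilde H^2)^{-1/2},\qquad\E_\Sigma[rS]=\E_\Sigma S^2=\tfrac12\|\widetilde H\|_F^2,\qquad\E_\Sigma S=0.
\]
It follows that $\E_\Sigma(r-1-S)^2\le Ch^4$.

For $y\sim N(0,\Sigma)$, the form $y^\top Q\Gamma y$ has mean $q^2>\theta^2d$ and variance $O_\theta(d)$. Also $\E_\Sigma\|\Pi\Gamma^{1/2}Qy\|^2=O_\theta(d^{0.4})$, so $y\in K$ with probability $1-o(1)$. By Lemma~\ref{lem:dom}, $x^\top Q\Sigma x=(1+o(1))q^2$. Thus $F$ is within $o(1)$ of $\psi(y^\top x_1,y^\top x_2)-\bar\psi$ in $L^2(N(0,\Sigma))$. The variables $y^\top x_1$ and $y^\top x_2$ are independent standard normals. Writing $M(\psi)=(M_1,M_2)$, we conclude that
\begin{equation}\label{eq:gain}
\E_{\Sigma'}F-\E_\Sigma F=M_1\,x_1^\top Hx_2+\tfrac12M_2\,x_2^\top Hx_2+o(h).
\end{equation}

\emph{Choosing $\psi$.} Write $x/\sqrt{x^\top\Sigma x}=\rho_1x_1+\rho_2x_2$, so that $\rho_1^2+\rho_2^2=1$ and
\[
X_j(H,x)=2\rho_1\rho_2\,x_1^\top Hx_2+\rho_2^2\,x_2^\top Hx_2 .
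\]
The point $2\varphi_1(\rho_1\rho_2,\rho_2^2)$ lies on the boundary of the disk in Lemma~\ref{lem:disk}. For $\psi\in\Psi$ with moments within $\theta$ of this point, \eqref{eq:gain} is at least $\varphi_1X_j-C\theta h$. Together with \eqref{eq:h} and \eqref{eq:cost}, this proves the general case.

In the spiked case, $Q\ne0$ means that $Q=I-vv^\top$ for the top eigenvector $v$, and that $\lambda_1-\lambda_2\ge\sigma\lambda_1$. The matrix $H$ acts as $\lambda_2'-\lambda_2$ on a subspace of dimension $d-2$, so $|\lambda_2'-\lambda_2|\le h/\sqrt{d-2}$. By the Davis--Kahan theorem, the top eigenvector $v'$ of $\Sigma'$ satisfies $\|Qv'\|=O_\theta(h)$. Hence
\[
QHQ=(\lambda_2'-\lambda_2)Q+(\lambda_1'-\lambda_2')Qv'v'^\top Q
\]
has operator norm $o(h)$, and $X_j\le|x_1^\top Hx_2|+o(h)$. For $\psi\in\Psi$ with moments within $\theta$ of $(\pm1/\pi,0)$, with the appropriate sign, \eqref{eq:gain} is at least $X_j/\pi-C\theta h$. We conclude as before.
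\end{proof}

\begin{prop}\label{prop:privacy}
If $\theta$ is small enough and $d$ is large, Algorithm 1 is well defined and $(\eps,\delta)$-DP.
\end{prop}
\begin{proof}
We have $\kappa/(N\beta)\le1/(1+\eta)\le1-\eta/2$. Combine Lemmas~\ref{lem:expand} and~\ref{lem:key} with \eqref{eq:h}, taking $\theta$ small. On an event that is overwhelming under $p_\Sigma$, every competitor satisfies
\[
p_{\Sigma'}(x)\le p_\Sigma(x)\,e^{(1-\eta/3)\ell(D,\Sigma')+o(1)} .
\]
Outside this event, $p_{\Sigma'}\le e^{CB}p_\Sigma$. Since $B=o(d^{0.4})$, the exceptional set contributes $o(1)$ to both integrals below. So for every $D$,
\[
Z(D)=\int E_D\le1+o(1),\qquad\int\max_{\Sigma':\,\ell(D,\Sigma')\le B}p_{\Sigma'}\le2e^{(1-\eta/3)B},
\]
where an empty maximum is zero. In particular, $0.45Z(D)\le1/2$.

If $D$ and $D'$ are neighbors, then $|\ell(D,\Sigma')-\ell(D',\Sigma')|\le\eps$ for all $\Sigma'$. Therefore
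\[
E_{D'}(x)\le e^\eps E_D(x)+(e^\eps-1)e^{-B}\max_{\Sigma':\,\ell(D',\Sigma')\le B}p_{\Sigma'}(x).
\]
The last term has integral at most $2(e^\eps-1)e^{-\eta B/3}\le\delta$. This gives the privacy inequality for events not containing $\bot$, with additive term $0.45\delta$. The probability $a(D)=1-0.45Z(D)$ of $\bot$ is at least $1/2$. Exchanging $D$ and $D'$ in the last display and integrating gives
\[
a(D')-a(D)\le0.45\big((e^\eps-1)Z(D')+\delta\big)\le(e^\eps-1)a(D)+0.45\delta .
\]
Adding the two inequalities covers all events. Step 1 acts on each datapoint separately, so it preserves the guarantee.
\end{proof}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a), (b) and Theorem~\ref{thm:spiked}]
The lower bounds follow from Propositions~\ref{prop:lower} and~\ref{prop:lowerspiked} by averaging over the prior.

For the upper bounds, discard surplus samples and run Algorithm 1. It is private by Proposition~\ref{prop:privacy}. After Step 1, the covariance is $\Sigma/\Lambda+\nu I$, which is spiked if $\Sigma$ is. Let $\Sigma_0\in\mathcal N$ be within $1/n$ of it. Since $n\ge cd^5$, we have $\sqrt{d^2/n}=o(\zeta)$. By Lemmas~\ref{lem:tv} and~\ref{lem:vc}, $D$ is typical for $\Sigma_0$ with probability $1-o(1)$. In that case $E_D\ge(1-e^{-B})p_{\Sigma_0}$. By Lemma~\ref{lem:dom}(iii), with probability at least $0.45-o(1)$ the output satisfies
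\[
x^\top\Sigma x\ge(1-\alpha-2\theta-3\nu)\lambda_1 .
\]
The constants $\nu$ and $\theta$ can be arbitrarily small, and both thresholds are continuous in $\alpha$. Running the algorithm with slightly smaller values of $\alpha$ and $\eta$ gives the claims.
\end{proof}

For the remaining part, the exponential mechanism with a counting score is enough.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Use $n=\lceil(2+\eta)n^*\rceil$ samples. For unit $x$ and $t>0$, let $\widehat F_t(x)$ be the fraction of $i$ with $|y_i^\top x|>t$. These sets form a class of VC dimension $O(d)$, and $d/n=O(\alpha\eps)=o(\alpha^2)$. By Lemma~\ref{lem:vc}, with probability $1-o(1)$ and uniformly in $x$ and $t$,
\[
\widehat F_t(x)=T(x^\top\Sigma x/t^2)+o(\alpha),\qquad T(r):=2\bar\Phi(r^{-1/2}).
\]

First spend $\eps/\sqrt d$ of the budget on the exponential mechanism over a grid of $d$ equally spaced values $t\in[\sqrt\Lambda/2,\sqrt\Lambda]$. The score is $-|\max_x\widehat F_t(x)-T(1)|$, which has sensitivity $1/n$. Since $n\eps=\Omega(d)$, the result $t_0$ satisfies $t_0^2=(1+o(1))\lambda_1$ with probability $1-o(1)$. Next let $L_0=(1-\theta)\alpha$ for a small constant $\theta$, and let $t^2=(1-L_0)t_0^2$. Return a unit vector $x$ with density proportional to $\exp(\frac12\eps'n\widehat F_t(x))$, where $\eps'=(1-d^{-1/2})\eps$. The algorithm is $(\eps,0)$-DP.

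Define the loss $L(x)=1-x^\top\Sigma x/\lambda_1$. The derivative $T'(r)=r^{-3/2}\varphi(r^{-1/2})$ is unimodal with its maximum at $r=1/3$. So for $r_0=1+o(1)$ and $0\le r<r_0$,
\[
\frac{T(r_0)-T(r)}{r_0-r}\ge\min\Big\{T'(r_0),\frac{T(r_0)}{r_0}\Big\}=\varphi_1-o(1).
\]
Apply this with $r_0=(1-L_0)\lambda_1/t^2$. If $\theta$ is small enough, the output density at a point of loss $wL_0$, with $w\ge1$, is at most
\[
\exp\Big(-\Big(1+\frac\eta4\Big)\frac d2(w-1)+o(d)\Big)
\]
times the smallest density on $\{L\le L_0\}$.

It remains to compare volumes. Write a uniform unit vector as $\pm\sqrt{1-s}\,v+\sqrt s\,u$, where $v$ is a top eigenvector and $u\perp v$ is a unit vector. Then $L(x)=sL(u)$, and $s\sim\mathrm{Beta}(\frac{d-1}2,\frac12)$ is independent of $u$. The distribution function of $s$ lies between $\Omega(d^{-1/2})s^{(d-1)/2}$ and $s^{(d-1)/2}$. Hence the volume of $\{L\le wL_0\}$ is at most $O(\sqrt d)\,w^{d/2}\le O(\sqrt d)\,e^{d(w-1)/2}$ times that of $\{L\le L_0\}$. Summing over shells of width $1/d$ in $w\ge1/(1-\theta)$ shows that $L(x)>\alpha$ has probability $e^{-\Omega(d)}$.
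\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AD} H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In \emph{NeurIPS}, 2020.
\bibitem{BS} Z. Bai and J. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.
\bibitem{BCSZ} C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv preprint, 2018.
\bibitem{BUV} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{CWZ} T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv preprint, 2023.
\bibitem{CXZ} T. Cai, D. Xia, and M. Zha. Optimal differentially private PCA and estimation for spiked covariance matrices. arXiv preprint, 2024.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, 2001.
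\bibitem{DMR} L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
\bibitem{DL} C. Dwork and J. Lei. Differential privacy and robust statistics. In \emph{STOC}, 2009.
\bibitem{EN} A. Ene and H. L. Nguyen. Gap-free differentially private PCA for Gaussian data. arXiv:2609.31614.
\bibitem{FLT} V. Feldman, X. Lyu, and K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.
\bibitem{GKTY} A. Gu, S. Kumar, K. Tian, and C. Yang. Gap-free streaming PCA beyond rank-one updates: Near-optimal rates and applications to differential privacy. arXiv:2609.26508.
\bibitem{HKMN} S. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. In \emph{STOC}, 2023.
\bibitem{LCXZ} J. Li, T. Cai, D. Xia, and A. Zhang. Federated PCA and estimation for spiked covariance matrices: Optimal rates and efficient algorithm. arXiv preprint, 2024.
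\bibitem{LKJO} X. Liu, W. Kong, P. Jain, and S. Oh. DP-PCA: Statistically optimal and differentially private PCA. In \emph{NeurIPS}, 2022.
\bibitem{LKO} X. Liu, W. Kong, and S. Oh. Differential privacy and robust statistics in high dimensions. In \emph{COLT}, 2022.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{Mui} R. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{Nar} S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv preprint, 2023.
\bibitem{PH} V. Portella and N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv preprint, 2024.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{YD} Y. Yun and R. Dudeja. High-dimensional asymptotics of differentially private PCA. arXiv:2511.07270.
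\end{thebibliography}
\end{document}
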